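# SHARP THRESHOLDS FOR $t$-STEP CONVERGENCE IN THE HOPFIELD MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many steps the parallel dynamics of the Hopfield model needs to come to rest when it starts from a random cue with overlap $\rho$. With $cN/\ln N$ patterns, it is at rest after $t$ steps if $c<1-(2-\rho^2)2^{-t}$, and it is still moving if $c$ is larger. The case $t=1$ is the known threshold for one-step retrieval. The thresholds come from a square root law for the number of neurons that flip in successive steps. We also find the asymptotic distribution of the stopping time, up to loads at which it is of order $\ln\ln N$.

**Keywords:** Hopfield model, storage capacity, parallel dynamics, convergence time

## 1. Introduction

Let a Hopfield network [Ho] of $N$ neurons store $M$ independent symmetric Bernoulli patterns, and start its parallel dynamics from a random cue that has overlap $\rho$ with one of them. The first update returns the pattern if $M$ is below $\rho^2N/(2\ln N)$, and fails to do so above this value. The positive statement goes back to McEliece et al. [MPRV] and to Komlós and Paturi [KP], and [MPRV] also treats the critical scaling. The general converse was proved by Bovier [B], using an idea of Loukianova [Lou]. Bovier also showed that the pattern ceases to be a fixed point at $N/(2\ln N)$.

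We ask what replaces the constant $\rho^2/2$ when the network is given $t$ steps. If it has to end at the pattern itself, nothing can be gained beyond $N/(2\ln N)$. But the user of the network does not know the pattern, and sees only whether the state has stopped changing. The question is therefore *for which $M$ the network is at rest after $t$ steps*.

Upper bounds on the number of steps are known in the range where the pattern is a fixed point: see [KP], which gives $O(\ln\ln N)$ for $M<N/(4\ln N)$, and Burshtein [Bu]. For larger $M$ with $M/N$ small, [KP] shows that the trajectory comes close to the pattern, which does not say when it stops. The convergence time has been studied through approximate macroscopic equations and simulations [TY, RI]. The mean field description of the first steps [GDM], and rigorous state evolution for related iterations (see e.g. [BHX]), describe typical neurons. Stopping is decided by the last few exceptional ones. To our knowledge, no sharp threshold was known for any $t\ge2$.

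The parallel dynamics (called sequential in [B]) is the map

$$(T\sigma)_i=\operatorname{sign}\Big(\sum_{j\ne i}\sum_{\mu=1}^M\xi_i^\mu\xi_j^\mu\sigma_j\Big),\tag{1.1}$$

where a neuron with zero field keeps its value. Fix $0<\rho<1$. Let $\sigma(0)$ be obtained from $\xi^1$ by flipping $\lfloor(1-\rho)N/2\rfloor$ sites chosen independently of the patterns, and put $\sigma(t)=T^t\sigma(0)$. With $d$ the Hamming distance, define

$$K_t=d(\sigma(t),\sigma(t+1)),\qquad \tau=\inf\{t\ge1:K_t=0\},\qquad c_t=1-\frac{2-\rho^2}{2^t}.\tag{1.2}$$

**Theorem 1:** *Fix $t\ge1$ and suppose that $M\ln N/N\to c\in(0,\infty)$.*

*(i) If $c<c_t$, then $\mathbb P[\tau\le t]\to1$.*

*(ii) If $c>c_t$, then $\mathbb P[\tau\le t]\to0$.*

**Remark:** If $c<1$ is not one of the $c_t$, then with probability tending to one

$$\tau=\Big\lceil\log_2\frac{2-\rho^2}{1-c}\Big\rceil .\tag{1.3}$$

We have $c_1=\rho^2/2$, while $c_2=1/2+\rho^2/4$ already lies beyond the capacity for perfect retrieval. The proof shows that the final state differs from $\xi^1$ in $O(N^{1-\delta})$ sites for some $\delta>0$.

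Theorem 1 is a consequence of a law for the whole sequence $K_t$. Put $\alpha=M/N$ and assume from now on that $a_1\le\alpha\ln N\le a_2$, for arbitrary constants $0<a_1<a_2$. Define

$$\kappa=\frac2\pi\sqrt N\,e^{-1/(2\alpha)},\qquad p(\rho)=\frac1\rho\sqrt{\frac\alpha{2\pi}}\,e^{-\rho^2/(2\alpha)},\qquad k_1=Np(\rho),\qquad k_{t+1}=\kappa\sqrt{k_t}.\tag{1.4}$$

The solution of this recursion is

$$k_t=(4/\pi^2)^{1-2^{1-t}}\Big(\frac{\alpha}{2\pi\rho^2}\Big)^{2^{-t}}Ne^{-c_t/\alpha}.\tag{1.5}$$

For large $N$ it decreases in $t$ to $\kappa^2$. We call a quantity *negligible* if it is $O(N^{-D})$ for every $D$, and an event *overwhelming* if its complement has negligible probability.

**Theorem 2:** *For every $\epsilon>0$, the following hold on an overwhelming event.*

*(i) With $\Delta=(1+\kappa^2)(\ln N)^{11}$, we have $|K_1-k_1|\le\epsilon k_1+\Delta$ and*

$$\big|K_{t+1}-\kappa\sqrt{K_t}\big|\le\epsilon\kappa\sqrt{K_t}+\Delta\qquad\text{for all }t\ge1.\tag{1.6}$$

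*(ii) $|K_t/k_t-1|\le\epsilon$ for all $t$ such that $k_t\ge\Delta\ln N$.*

**Theorem 3:** *If $N/M\ge\ln N+26\ln\ln N$, then*

$$\sup_{t\ge1}\big|\mathbb P[\tau\le t]-e^{-k_t}\big|\to0.\tag{1.7}$$

*Moreover, if $t=t(N)$ and $k_t\to\lambda\in(0,\infty)$, then $K_t$ converges in law to a Poisson variable with mean $\lambda$.*

**Remark:** By (1.5) and (1.7), the $t$-th transition takes place in the window $c_tN/M=\ln N-2^{-t}\ln\ln N+O(1)$ and has a Gumbel profile. At the edge of the range of Theorem 3, $\tau\sim\log_2\ln N$. For $c>1$, Theorem 2 shows that $\tau\ge(1-o(1))\log_2\ln N$ and that at most $N^{1-1/c+o(1)}$ neurons oscillate forever. We expect that $\tau=\infty$ in that case, but we do not prove it.

The reason for (1.6) is simple. Flipping $K$ neurons changes a typical field by about $\sqrt{KM}$, and about $\kappa\sqrt K$ fields are that close to zero. Such a square root response is familiar from diluted asymmetric networks [DGZ], where correlations between steps can be ignored. Here the same neurons flip repeatedly and act back on themselves.

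As in [Lou] and [B], we condition on the overlaps of the patterns with fixed configurations. Negative association does not suffice, because our events are not monotone. Instead we resample a set of neurons, and keep the overlaps unchanged by adjusting a few pattern entries of neurons that never flip. The comparison of the two trajectories is a form of the cavity, or leave-one-out, method (cf. [BHX]). It becomes uniform in time when a sufficiently large set is left out.

## 2. Proofs of the theorems

**Proof of Theorem 1:** By (1.5), $k_t=N^{1-c_t/c+o(1)}$, while $\kappa^2=N^{1-1/c+o(1)}$. If $c<c_t$, then $c<1$ and $k_t\to0$, so Theorem 3 gives (i). If $c>c_t$, then $k_t/(1+\kappa^2)$ grows like a positive power of $N$, so Theorem 2 (ii) gives (ii). $\diamondsuit$

**Proof of Theorem 2:** Throughout, $N$ is large, $C$ denotes constants depending only on $\rho,a_1,a_2$, and $|\cdot|$ is the Euclidean norm or the cardinality. We write $\ell=\ln N$ and

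$$n=\lceil N^{1-\delta}\rceil,\quad L=\lceil\sqrt\ell\,\rceil,\quad r=\lceil(1+\kappa^2)\ell^{10}\rceil,\quad q=\lceil r/\ell^2\rceil,\quad w=5\ell^2\sqrt{rM}.\tag{2.1}$$

Here $0<\delta<\frac12\min(1,1/a_2)$ is a small constant, chosen in Lemma 2.1. Note that $r=o(n)$, and that $\kappa w/\sqrt M$ and $\kappa\ell^8$ are $o(r)$.

Multiplying the $i$-th coordinate of every pattern and configuration by $\xi_i^1$, we may assume that $\xi^1=\mathbf 1=(1,\dots,1)$. We condition on $\sigma(0)$. The vectors $x_i=(\xi_i^\mu)_{\mu=2}^M$ then have independent symmetric entries. The fields are $J\sigma$, where $J_{ii}=0$ and $J_{ij}=1+\langle x_i,x_j\rangle$ for $i\ne j$. Put

$$I_\pm=\{i:\sigma_i(0)=\pm1\},\qquad S^\pm=\sum_{i\in I_\pm}x_i,\qquad S=S^++S^-,\qquad S'=S^+-S^-.$$

If $\sigma$ has error set $E=\{j:\sigma_j=-1\}$, then

$$\begin{aligned}(J\sigma(0))_i&=\textstyle\sum_j\sigma_j(0)-M\sigma_i(0)+\langle x_i,S'\rangle,\\ (J\sigma)_i&=N-M+\langle x_i,S\rangle-2\textstyle\sum_{j\in E}J_{ij}.\end{aligned}\tag{2.2}$$

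Divide $\{2,\dots,M\}$ into $L$ *blocks*, and each of $I_\pm$ into $L$ *groups*, as evenly as possible. For a site $i$ in a $j$-th group, let $B(i)$ be the $j$-th block. The entries $x_i^\mu$ with $\mu\in B(i)$ are called *free*. A site $i$ is *safe* if

$$\Big|\sum_{\mu\notin B(i)}x_i^\mu W_\mu\Big|\le\rho N/2\quad\text{for }W=S\text{ and for }W=S'.$$

Given $S^\pm$, safety does not depend on the free entries.

For $1\le k'\le k\le2n$, let $\Omega(k,k')$ be the event that $|\langle v',Jv\rangle|\le\frac12\ell k\sqrt{Mk'}$ for all $v,v'\in\{0,\pm1\}^N$ with at most $k$ and $k'$ nonzero entries, respectively. Bounds of this kind are also the basis of [KP]. Taking for $v'$ the signs of $k'$ coordinates of $J(\sigma-\sigma')$, we see that on $\Omega(k,k')$

$$d(\sigma,\sigma')\le k\ \Longrightarrow\ \big|\{i:|(J\sigma-J\sigma')_i|>\ell k\sqrt{M/k'}\}\big|<k'.\tag{2.3}$$

**Lemma 2.1:** *We have $\mathbb P[\Omega(k,k')^c]\le\exp(-k\ell^{3/2}/2)$. If $\delta$ is small, there is an overwhelming event $\Omega$, contained in all the $\Omega(k,k')$, on which the following hold for $W\in\{S,S'\}$.*

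*(a) Every $k\times k'$ submatrix of $(x_i^\mu)$, of any size, has norm at most $\ell\sqrt{k+k'}$.*

*(b) $\max_\mu|W_\mu|\le\ell\sqrt N$ and $\max_i|\langle x_i,W\rangle|\le\ell N$. For every block $B$, $\sum_{\mu\in B}W_\mu^2=|B|N(1+O(N^{-1/3}))$.*

*(c) At most $n/2$ sites have $|\langle x_i,W\rangle|>\rho N/2$, and at most $Ln$ sites are unsafe.*

*(d) Let $b_\mu^\pm$ be the average of $x_i^\mu$ over the safe $i\in I_\pm$ with $\mu\in B(i)$. Then $|b^\pm|^2\le C\alpha L$, $\langle b^\pm,S\rangle=M+O(N^{2/3})$ and $\langle b^\pm,S'\rangle=\pm M+O(N^{2/3})$.*

**Proof:** Let $v,v'\in\{0,\pm1\}^N$ have at most $k$ and $k'$ nonzero entries. The variables $Y_\mu=(\sum_iv_ix_i^\mu)(\sum_iv_i'x_i^\mu)-\langle v,v'\rangle$ are independent and centred, with subexponential norm at most $C\sqrt{kk'}$. For any index set $\Lambda$ and $0<u\le M$, Bernstein's inequality gives

$$\mathbb P\Big[\Big|\sum_{\mu\in\Lambda}Y_\mu\Big|>C\sqrt{kk'Mu}\Big]\le2e^{-u}.\tag{2.4}$$

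Since $|\langle v',Jv\rangle-\sum_\mu Y_\mu|\le kk'$, the first claim follows by taking $u=k\ell^{3/2}$ and summing over at most $(2N+1)^{2k}$ pairs.

For (a), use Hoeffding's inequality and a union bound over the submatrices and over $1/4$-nets of the two unit spheres. There are at most $(9N)^{k+k'}$ terms, each at most $2e^{-\ell^2(k+k')/8}$. Part (b) follows from Hoeffding's inequality and from (2.4) with $u=\ell^2$.

For (c), let $\Lambda$ be the full index set or the complement of a block, and let $k'=\lfloor n/2\rfloor$. Suppose that $k'$ sites have $|\sum_{\mu\in\Lambda}x_i^\mu W_\mu|>\rho N/2$. With $v'$ the vector of the corresponding signs and $v=\mathbf 1$ or $\sigma(0)$, we get $\sum_\Lambda Y_\mu\ge\rho Nk'/3$. By (2.4), this has probability at most $2N^{-k'/C}$ for a given $v'$. There are at most $(CN^\delta)^{k'}$ choices of $v'$, so (c) follows for small $\delta$.

For (d), let $\bar b_\mu^\pm$ be the corresponding average over the whole group. These variables are independent in $\mu$, centred, and subgaussian with variance proxy $CL/N$. The products $\bar b_\mu^\pm S_\mu$ and $\bar b_\mu^\pm S'_\mu$ have means $1$ and $\pm1$, and subexponential norm at most $C\sqrt L$. Bernstein's inequality therefore gives (d) for $\bar b^\pm$.

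Now condition on $S^\pm$ and on the entries that are not free. This determines $\bar b^\pm$ and the safe sites, and by (c) we may assume that at least half of each group is safe. The differences $b_\mu^\pm-\bar b_\mu^\pm$ are conditionally independent in $\mu$ and centred. They are subgaussian with variance proxy $CL/N$, by the bound of [Hoe] for sampling without replacement. Hence $|b^\pm-\bar b^\pm|^2\le C\alpha L$ and $|\langle b^\pm-\bar b^\pm,W\rangle|\le\ell\sqrt{L/N}\,|W|$ outside an event of negligible probability. $\diamondsuit$

We now describe the resampling. Let $A$ be a set of at most $r$ sites. The *movable* entries are all entries of the sites in $A$, together with the free entries of the safe sites. Two realizations belong to the same *$A$-cell* if they have the same $S^\pm$ and differ only in movable entries. Such realizations have the same safe sites outside $A$, so the cells form a partition. A cell is *good* if it meets $\Omega$.

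**Lemma 2.2:** *For each good $A$-cell $\Gamma$ there are vectors $\beta^\pm$ such that, uniformly in $A$ and $\Gamma$,*

$$|\beta^\pm|=o(1),\qquad\langle\beta^\pm,S\rangle=M+o(M),\qquad\langle\beta^\pm,S'\rangle=\pm M+o(M),\tag{2.5}$$

*and the following holds. Let $Q$ be the law under which the $x_i^\mu$, $i\in A$, are independent signs, with mean $\beta_\mu^\pm$ if $i\in I_\pm$. For every event $F$ depending only on these entries,*

$$e^{-\eta|A|}\big(Q[F]-e^{-M}\big)\le\mathbb P[F\mid\Gamma]\le e^{\eta|A|}Q[F],\qquad\eta=C\alpha L\to0.\tag{2.6}$$

**Proof:** For each $\mu$ and each sign, the movable entries $x_i^\mu$ with $i\in I_\pm$ form a pool, of size at least $N/(CL)$. Given $\Gamma$, the pools are independent, and each is uniform subject to its sum. Let $\beta_\mu^\pm$ be the average of the pool.

To check (2.5), evaluate $\beta^\pm$ at a point of $\Gamma\cap\Omega$. The pool consists of the entries averaged in $b_\mu^\pm$ and at most $r$ others. The sites of these other entries are the same for all $\mu$ in a block. Lemma 2.1 (a), applied in each block, gives

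$$|\beta^\pm-b^\pm|\le\frac{CL}N\big(r|b^\pm|+\ell\sqrt{LrN}\big)\le N^{-\delta/3}.$$

Since $|S|,|S'|\le N$, (2.5) follows from Lemma 2.1 (d).

Consider a pool of size $P$ with $s\ge1$ entries belonging to $A$. Put $z=(1+\beta_\mu^\pm)/2\in[1/4,3/4]$, and let $f_P$ be the binomial mass function with parameters $P,z$. If $sz+y$ of the $s$ entries are positive, the density of their law with respect to $Q$ is

$$f_{P-s}\big((P-s)z-y\big)\big/f_P(Pz).$$

By Stirling's formula, $\sqrt{2\pi Pz(1-z)}\,f_P(Pz+y)$ is always at most $1+C/P$. It is at least $e^{-C(1+y^2)/P}$ when the argument is an integer and $|y|\le P/10$. The density therefore lies between $e^{-C(1+y^2)/P}$ and $e^{Cs/P}$.

Under $Q$, the variables $y^2/s$ of the different pools are independent and uniformly subexponential. So the sum of the $y^2$ is at most $CM|A|$, except with probability $e^{-M}$. Multiplying over the at most $2M$ pools gives (2.6). $\diamondsuit$

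Let $\sigma^A(t)$ be the trajectory from $\sigma(0)$ in which the safe sites and the sites of $A$ are set to $+1$ at all times $t\ge1$, while the other sites follow (1.1). Write $h^A(t)=J\sigma^A(t)$, and let $E^A(t)$ and $K_t^A$ be its error sets and flip counts. By (2.2) and induction, *the trajectory $\sigma^A$ is constant on each $A$-cell, and so are its fields at the unsafe sites outside $A$.*

On $\Omega$, and hence on good cells,

$$|E^A(t)|\le n\quad\text{for all }t\ge1.\tag{2.7}$$

For $t=1$ this follows from Lemma 2.1 (c). If it holds at time $t$, then by (2.3) we have $h_i^A(t)=(J\mathbf 1)_i+o(N)$ for all but $n/2$ sites. Also $(J\mathbf 1)_i\ge N/3$ for all but $n/2$ sites. So it holds at time $t+1$.

The next lemma contains the signal-to-noise computation. As in [B], we use an exponential tilt.

**Lemma 2.3:** *Put $\rho_0=\rho$ and $\rho_t=1$ for $t\ge1$. Uniformly over good cells, $i\in A$, $t$ and $u$:*

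*(i) $Q[i\text{ is safe},\ h_i^A(t)\le0]$ is negligible, for $t\ge0$.*

*(ii) $Q[h_i^A(t)\le u]=(1+o(1))p(\rho_t)$, for $t\ge0$ and $|u|\le M/\ell$.*

*(iii) $NQ[|h_i^A(t)|\le u]\le C\kappa u/\sqrt M$, for $t\ge1$ and $\ell^2\sqrt M\le u\le M/\ell$.*

*(iv) $NQ[h_i^A(t)h_i^A(t+1)<0]=(1+o(1))\kappa\sqrt{K_t^A}+O(\kappa\ell^8)$, for $t\ge1$.*

**Proof:** By (2.2), $h=h_i^A(t)$ equals a constant plus $\langle x_i,U\rangle$, where $U=W+Z$ is constant on the cell. For $t=0$ and $i\in I_\pm$, the constant is $\rho N\mp M+O(1)$, with $W=S'$ and $Z=0$. For $t\ge1$ it is $N-M-2|E^A(t)|$, with $W=S$ and $Z=-2\sum_{j\in E^A(t)}x_j$. Lemma 2.1, (2.5) and (2.7) give

$$|Z|\le2\ell\sqrt{nN},\qquad|U|^2=MN(1+O(N^{-\delta/3})),\qquad\mathbb E_Qh=\rho_tN+o(M).$$

If $i$ is safe and $h\le0$, then $|\langle x_i,W1_{B(i)}+Z\rangle|\ge\rho N/3$. The vector in this product has squared norm at most $CMN/L$, and the product has mean $o(N)$. Hoeffding's inequality bounds the probability by $2e^{-L\ell/C}$, which proves (i).

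For (iv), write $K=K_t^A\le2n$ and $D=h_i^A(t+1)-h_i^A(t)$. Then $D$ is a constant of modulus at most $2K$ plus $\langle x_i,V\rangle$, where

$$V=\sum_j\big(\sigma_j^A(t+1)-\sigma_j^A(t)\big)x_j.$$

The case $K=0$ is trivial. Otherwise, $\Omega(K,K)$ and Lemma 2.1 (b) give

$$|V|^2=4KM(1+o(1)),\qquad|\langle U,V\rangle|\le2K\ell N+|Z||V|\le N^{-\delta/3}|U||V|,\qquad\mathbb E_QD=o(|V|).$$

If $K<\ell^{12}$, then $|D|\le\ell^8\sqrt M$ except with negligible probability. Since $h(h+D)<0$ forces $|h|\le|D|$, (iv) then follows from (iii). So in (iv) we may assume $K\ge\ell^{12}$. In proving (ii) and (iii), all references to $D$ and $V$ below are to be omitted.

We first remove the large coordinates. Let $\Lambda$ be the set of $\mu$ with $|Z_\mu|>\sqrt N$ or $|V_\mu|>K/\ell^2$. Then $|\Lambda|\le4\ell^2n+5M\ell^{-8}\le6M\ell^{-8}$. By Lemma 2.1 (a) and (b),

$$|U1_\Lambda|\le|Z|+\ell\sqrt{N|\Lambda|}\le C\ell^{-3}|U|,\qquad|V1_\Lambda|\le2\ell\sqrt{K(K+|\Lambda|)}\le C\ell^{-3}|V|.$$

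Condition on $x_i^\mu$, $\mu\in\Lambda$. Except with negligible probability, this shifts the mean of $h$ by at most $C\ell^{-2}|U|=o(M)$, and that of $D$ by $o(|V|)$. Negligible errors can be ignored, because the main terms in (ii)–(iv) are at least $N^{-C}$. From now on, $U$ and $V$ denote the restrictions to $\Lambda^c$. They satisfy

$$\begin{gathered}\max|U_\mu|\le2\ell\sqrt N,\qquad\max|V_\mu|\le K/\ell^2,\qquad\langle U,V\rangle=O(\ell^{-6})|U||V|,\\|U|^2=MN(1+O(\ell^{-6})),\qquad|V|^2=4KM(1+o(1)).\end{gathered}$$

Let $\theta=\rho_t/M$, and let $\tilde Q$ be the conditioned law tilted by $e^{-\theta h}$. We have $\theta\max|U_\mu|\le N^{-1/3}$ and $\theta|U|=O(\sqrt\ell)$. Expanding the logarithmic moment generating function to second order gives $-\theta\rho_tN+\theta^2|U|^2/2+o(1)$. Hence, for every event $F$,

$$Q[F]=(1+o(1))\,e^{-\rho_t^2/(2\alpha)}\,\mathbb E_{\tilde Q}[e^{\theta h}1_F].\tag{2.8}$$

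The tilt replaces a mean $\beta_\mu$ by $\beta_\mu-\theta U_\mu(1-\beta_\mu^2)+O(\theta^2U_\mu^2)$. The new vector of means is thus within Euclidean distance $N^{-1/4}$ of $\beta-\theta U$. It follows that, under $\tilde Q$, $h$ has mean $o(M)$, $D$ has mean $o(|V|)$, and the covariance matrix of $(h/|U|,D/|V|)$ tends to the identity.

By the Berry–Esseen theorem, the distribution function of $h$ under $\tilde Q$ is within $C\ell/\sqrt M$ of the Gaussian one with the same mean and variance. Since $\theta|U|\to\infty$, we obtain in the respective ranges of $u$

$$\mathbb E_{\tilde Q}[e^{\theta h}1_{h\le u}]=\frac{1+o(1)}{\theta\sqrt{2\pi MN}},\qquad\tilde Q[|h|\le u]\le\frac{Cu}{\sqrt{MN}}.$$

With (2.8), this proves (ii) and (iii).

For (iv) we use the Berry–Esseen theorem in the plane [Be]. It says that if a sum of independent centred vectors $Y_\mu$ has identity covariance, then its law differs from the standard Gaussian law on any convex set by at most $C\sum\mathbb E|Y_\mu|^3$. The set $\{h(h+D)<0\}$ is a union of two disjoint convex sets, so the error here is at most

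$$C\Big(\frac\ell{\sqrt M}+\frac K{\ell^2|V|}\Big)=o\big(\sqrt{K/N}\big).$$

For the Gaussian pair, condition on $D$ and integrate the density of $h$ between $0$ and $-D$. As $|V|=o(|U|)$, dominated convergence gives

$$\tilde Q[h(h+D)<0]=(1+o(1))\frac{\sqrt{2/\pi}\,|V|}{\sqrt{2\pi MN}}=(1+o(1))\frac2\pi\sqrt{\frac KN}.$$

On this event $|h|\le|D|$. Moreover $|D|\le\ell|V|=o(M)$ except with negligible probability, under both measures. We may therefore replace $e^{\theta h}$ by $1+o(1)$ in (2.8), and (iv) follows. $\diamondsuit$

We can now replace the true trajectory by $\sigma^\emptyset$. If $i$ is safe, then $\sigma^{\{i\}}=\sigma^\emptyset$. By (2.6), Lemma 2.3 (i) and a union bound, it is overwhelming that $h_i^\emptyset(t)>0$ for all safe $i$ and all $t\le N^4$. On that event, $\sigma(t)=\sigma^\emptyset(t)$ for $t\le N^4$.

Later times need not be considered, by the following argument from [GFP]. With $J'=J+\frac12\mathrm{Id}$, the true trajectory satisfies $\sigma(t+1)=\operatorname{sign}(J'\sigma(t))$. The quantity $\langle\sigma(t+1),J'\sigma(t)\rangle$ lies in $[0,N^3]$, and its increment is

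$$\langle\sigma(t+2)-\sigma(t),J'\sigma(t+1)\rangle\ge d(\sigma(t+2),\sigma(t)).$$

So the trajectory has period at most two from time $N^3$ on, and $K_t$ is then constant. It suffices to prove Theorems 2 and 3 for $t\le N^3$ and for $\sigma^\emptyset$. From here on we omit the superscript $\emptyset$.

Let $R_t$ be the event that, for each $1\le s<t$, at most $2r$ sites have $|h_i(s)|\le2w$.

**Lemma 2.4:** *Let $\Gamma$ be an $A$-cell that meets $\Omega\cap R_t$. At every point of $\Gamma\cap\Omega(5r,q)$, and for all $1\le s\le t$,*

$$d(\sigma^A(s),\sigma(s))\le5r,\qquad\big|\{i:|h_i^A(s)-h_i(s)|>w\}\big|<q.\tag{2.9}$$

**Proof:** The first inequality implies the second, by (2.3). At $s=1$ the trajectories can differ only on $A$.

Consider first a point of $\Gamma\cap\Omega\cap R_t$, and assume (2.9) at a time $s<t$. A site outside $A$ where the trajectories differ at time $s+1$ has $|h_i(s)|\le w$ or $|h_i^A(s)-h_i(s)|>w$. The new distance is thus at most $r+2r+q$. This proves (2.9) at that point.

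It also shows that, for $1\le s<t$, at most $2r+q\le3r$ unsafe sites outside $A$ have $|h_i^A(s)|\le w$. This property holds on all of $\Gamma$, since those fields are constant there. At any point of $\Gamma\cap\Omega(5r,q)$, we can now repeat the induction with the roles of $h$ and $h^A$ exchanged. The distance stays at most $r+3r+q\le5r$. $\diamondsuit$

The exceptional sites in (2.9) are so few that they do not affect moments of order $r$. The next lemma makes this precise.

**Lemma 2.5:** *Fix $0<\epsilon<1/2$. Let $X$ be a random set of sites, $G\subset\Omega$ an event and $\nu\ge1$. For $|A|=r$ and $i\in A$, let $F_i^A$ be an event that depends only on $x_i$ on each $A$-cell.*

*(i) Suppose that $NQ[F_i^A]\le\nu$ on the cells that meet $G$. Suppose also that on $G$, whenever $A\subset X$, all but at most $2q$ of the $F_i^A$ occur. Then*
$$\mathbb P[G,\ |X|\ge(1+\epsilon)\nu+r]\le e^{-\epsilon r/2}.$$

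*(ii) Suppose that $NQ[F_i^A]\ge\nu$ on the cells that meet $G$. Suppose also that $|A\setminus X|\le2q$ and $|X|\le(1-\epsilon)\nu$ at each point of such a cell that lies in $\Omega(5r,q)\cap\bigcap_{i\in A}F_i^A$. Then $\mathbb P[G]\le e^{-\epsilon r/2}$.*

**Proof:** Note that $(2rN)^{2q}=e^{o(r)}$, and that the $F_i^A$ are independent under $Q$. In case (i), (2.6) gives

$$\mathbb E\Big[\binom{|X|}r1_G\Big]\le\binom Nr\binom r{2q}e^{\eta r}\Big(\frac\nu N\Big)^{r-2q}\le e^{o(r)}\frac{\nu^r}{r!}.$$

On the event in question, $\binom{|X|}r\ge((1+\epsilon)\nu)^r/r!$. Markov's inequality proves (i).

In case (ii), let $Y$ count the sets $A$ for which the $A$-cell of the realization meets $G$ and all the $F_i^A$ occur. By (2.6), and because $r\ell=o(M)$,

$$\mathbb EY\ge\binom Nr\mathbb P[G]\,e^{-\eta r}\big((\nu/N)^r-e^{-M}\big)\ge\mathbb P[G]\,e^{-o(r)}\frac{\nu^r}{r!}.$$

On $\Omega(5r,q)$, the hypothesis gives

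$$Y\le N^{2q}\frac{((1-\epsilon)\nu)^{r-2q}}{(r-2q)!}\le e^{o(r)}(1-\epsilon)^r\frac{\nu^r}{r!}.$$

The complement of $\Omega(5r,q)$ contributes at most $N^re^{-r\ell^{3/2}}/r!\le e^{-r}/r!$ to $\mathbb EY$, by Lemma 2.1. Comparing the bounds proves (ii). $\diamondsuit$

Since $r\ge\ell^{10}$, these bounds remain negligible when summed over polynomially many events. We finish the proof of Theorem 2 in four steps.

*Step 1: few fields are small.* Apply Lemma 2.5 (i) with

$$G=\Omega\cap R_t,\qquad X=\{i:|h_i(t)|\le2w\},\qquad F_i^A=\{|h_i^A(t)|\le3w\},\qquad\nu=r/2.$$

The hypotheses follow from Lemma 2.3 (iii) and Lemma 2.4. Thus $\mathbb P[\Omega\cap R_t\setminus R_{t+1}]$ is negligible, uniformly in $t$. As $R_1$ always holds, $G_0=\Omega\cap R_{N^4}$ is overwhelming.

*Step 2: the square root law.* Fix $1\le t\le N^3$ and $0\le k\le N$. Let $X$ be the set of sites counted by $K_{t+1}$. Writing $g=h_i^A(t)$ and $g'=h_i^A(t+1)$, define

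$$\begin{aligned}F_i^+&=\{gg'<0\ \text{ or }\ \min(|g|,|g'|)\le w\},\\F_i^-&=\{gg'<0,\ \min(|g|,|g'|)>w,\ i\text{ is unsafe}\}.\end{aligned}\tag{2.10}$$

Suppose that $g$ and $g'$ are within $w$ of $h_i(t)$ and $h_i(t+1)$. Then $F_i^-$ implies $i\in X$, and $i\in X$ implies $F_i^+$. Wherever (2.9) holds, this is the case for all but $2q$ sites of $A$.

On a cell that meets $G_0\cap\{K_t=k\}$, we have $|K_t^A-k|\le10r$ by Lemma 2.4. Lemma 2.3 then gives

$$NQ[F_i^\pm]=(1+o(1))\kappa\sqrt k+o(r).$$

Apply Lemma 2.5 (i) with $F_i^+$ and $\nu=(1+\epsilon)\kappa\sqrt k+r$. It shows that $K_{t+1}\le(1+\epsilon)^2\kappa\sqrt k+3r$ on $G_0\cap\{K_t=k\}$, except with negligible probability.

For the lower bound, take $F_i^-$, $\nu=(1-\epsilon)\kappa\sqrt k$ and

$$G=G_0\cap\{K_t=k,\ K_{t+1}\le(1-2\epsilon)\kappa\sqrt k-20r\}.$$

If $G$ is not empty, then $\nu\ge20r$, and so $NQ[F_i^-]\ge\nu$. In a cell that meets $G$, $K_{t+1}$ is within $10r$ of the constant $K_{t+1}^A$ at every point of $\Omega(5r,q)$, including the points of $G$. At all those points, therefore, $|X|\le(1-2\epsilon)\kappa\sqrt k\le(1-\epsilon)\nu$. By Lemma 2.5 (ii), $\mathbb P[G]$ is negligible. Summing over $k$ and $t$, and renaming $\epsilon$, proves (1.6).

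*Step 3: the initial value.* Since $h^A(0)=h(0)$, the same argument applies to $X=E(1)$, with

$$F_i^+=\{h_i(0)\le0\},\qquad F_i^-=\{h_i(0)\le-1,\ i\text{ is unsafe}\}.\tag{2.11}$$

Here $NQ[F_i^\pm]=(1+o(1))k_1$ by Lemma 2.3 (i) and (ii). So $\big||E(1)|-k_1\big|\le\epsilon k_1+20r$ is overwhelming. Next, Lemma 2.5 (i) with $X=E(2)$ and $F_i^A=\{h_i^A(1)\le w\}$ shows that $|E(2)|\le2Np(1)+3r$ is overwhelming. Now $Np(1)=o(k_1)$, and $K_1$ differs from $|E(1)|$ by at most $|E(2)|$. This completes part (i).

*Step 4: iteration.* Let $\epsilon<1/2$, use part (i) with $\epsilon/6$, and put $e_t=|K_t/k_t-1|$. The times considered in part (ii) form an initial interval, because $k_t$ decreases. In this interval $e_1\le\epsilon$, and $e_t\le\epsilon$ implies

$$e_{t+1}\le\tfrac23e_t+\tfrac\epsilon6\sqrt{3/2}+1/\ell\le\epsilon.$$

This proves part (ii). $\diamondsuit$

**Proof of Theorem 3:** The assumption gives $\kappa\le\ell^{-13}$, and so $r\le2\ell^{10}$. It suffices to consider an arbitrary sequence $t=t(N)\le N^3$ along which $k_t$ converges in $[0,\infty]$. For the true trajectory, $\{\tau\le t\}=\{K_t=0\}$.

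On $G_0$, Lemma 2.4 and (2.3) with $k'=1$ give

$$|h_i^A(s)-h_i(s)|\le w':=10\ell^{11}\sqrt M\tag{2.12}$$

for *every* site $i$, all $|A|\le r$ and all $s\le N^4$. For $t\ge2$, let $X$ be the set of sites counted by $K_t$. Define $F_i^\pm$ as in (2.10), with the times $t-1,t$ and with $w'$ in place of $w$. On $G_0$,

$$\bigcap_{i\in A}F_i^-\subset\{A\subset X\}\subset\bigcap_{i\in A}F_i^+,\tag{2.13}$$

and on good cells, by Lemma 2.3,

$$NQ[F_i^\pm]=(1+o(1))\kappa\sqrt{K_{t-1}^A}+O(\kappa\ell^{11}).\tag{2.14}$$

Passing to a subsequence, we are in one of three cases.

*Case 1: $t\ge2$ and $k_{t-1}<\ell^{24}$.* Then $k_t\le\kappa\ell^{12}\to0$. By induction from Theorem 2 (i), it is overwhelming that $K_s\le2\max(k_s,\ell^{24})$ for all $s\le N^3$. Use (2.6), (2.13) and (2.14) with $A=\{i\}$, on the cells that meet the intersection of this event with $G_0$. Summing over $i$ gives

$$\mathbb P[K_t>0]\le C\kappa\ell^{12}+o(1)\to0.$$

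*Case 2: $t\ge2$ and $k_{t-1}\ge\ell^{24}$.* Fix $\epsilon>0$ and $j\ge1$, and let $|A|=j$. By Theorem 2 (ii), $G=G_0\cap\{|K_{t-1}/k_{t-1}-1|\le\epsilon\}$ is overwhelming. On cells that meet $G$, Lemma 2.4 gives $K_{t-1}^A=(1+O(\epsilon))k_{t-1}$. Also $\kappa\ell^{11}\le k_t/\ell$. Hence (2.14) equals $(1+O(\epsilon))k_t$ on these cells.

Since $k_t\ge\kappa^2\ge N^{-C}$, the probability of $G^c$ is $o((k_t/N)^j)$. By (2.6) and (2.13), and because $\epsilon$ is arbitrary,

$$\mathbb P[A\subset X]=(1+o(1))(k_t/N)^j$$

uniformly in $A$. Therefore

$$\mathbb E\big[|X|(|X|-1)\cdots(|X|-j+1)\big]=(1+o(1))k_t^j.\tag{2.15}$$

If $k_t\to\lambda<\infty$, the method of moments gives a Poisson limit with mean $\lambda$. If $k_t\to\infty$, the cases $j=1,2$ give $|X|/k_t\to1$ in probability. In both situations $\mathbb P[K_t=0]-e^{-k_t}\to0$.

*Case 3: $t=1$.* The events (2.11) give (2.15) for $X=E(1)$ in the same way. By (2.6), (2.12) and Lemma 2.3 (ii),

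$$\mathbb E\big[|E(2)|1_{G_0}\big]\le CNp(1)=o(k_1).$$

If $k_1$ stays bounded, then $E(2)$ is empty with probability tending to one, and in that case $K_1=|E(1)|$. If $k_1\to\infty$, then $K_1/k_1\to1$ in probability. The conclusions of Case 2 thus hold here as well. $\diamondsuit$
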